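# Sharp Sampling-Independent Stability Conditions for Linear Quadratic MPC with Time Varying Control Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a network, a predictive controller is updated at irregular times. For continuous time MPC without terminal constraints or costs, the known stability condition based on controllability alone demands an unbounded prediction horizon as the updates move closer together. We prove conditions that do not involve the update rate, for unconstrained linear quadratic problems with positive definite weights and $n$ states. Let $T$ be the prediction horizon and $\Delta$ the largest control horizon. If the optimal value functions satisfy $V_{T-\Delta}\ge\cos^2(\frac{\pi}{4n})V_\infty$, then the nominal closed loop is exponentially stable for every sequence of control horizons. This constant is best possible for every $n$. Under cost controllability with constant $\gamma$, the smallest value of $T-\Delta$ that guarantees stability is $(2+o(1))\gamma\ln\ln n$ as $n\to\infty$. The sufficient conditions carry over locally to smooth control affine systems whose constraints are inactive at the equilibrium.

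## I. Introduction

When a control loop is closed over a network, the actuator does not know when the next input will arrive. A common remedy is to transmit a whole piece of a control function, which the actuator follows until a newer one is available, cf. [1], [2]. Model predictive control (MPC) supplies such pieces. The time for which a piece is used, called the control horizon, is then chosen by the network.

For MPC without terminal constraints or costs, Grüne, Pannek and Worthmann [1] showed that the stability condition of Reble and Allgöwer [3] for a fixed control horizon $\underline\delta$ also covers all time varying control horizons in $[\underline\delta,T-\underline\delta]$. However, unless the overshoot constant equals one, the required prediction horizon $T$ tends to infinity as $\underline\delta\to0$. The guarantee is thus lost for frequent updates, which are the desirable ones for robustness. An additional growth condition removes the divergence [3]–[5], but makes the horizon depend on the fastest time scale of the plant. For general nonlinear systems in discrete time, the underlying one-step estimate is known to be tight [6].

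The goal of this paper is to determine what is needed for stability when neither the update rate nor the speed of the plant is bounded. We answer this for unconstrained linear quadratic problems with positive definite weights.

- We give a stability criterion that involves only the eigenvalues of the finite horizon value function relative to the infinite horizon one (Theorem 7). It covers all time varying control horizons up to a bound $\Delta$, and its constant cannot be improved even for fixed short ones (Theorem 10). In dimension $n$, the exact fraction of the optimal cost that the horizon $T-\Delta$ must capture to guarantee stability is $\cos^2(\frac{\pi}{4n})$ (Corollary 11).
- Under cost controllability with constant $\gamma$, the worst case minimal value of $T-\Delta$ is $(2+o(1))\gamma\ln\ln n$ (Theorem 16). It is finite in each dimension, but unbounded over all dimensions.

The sufficient conditions also hold locally for smooth control affine systems (Theorem 17). Our main tool is a common Lyapunov function which adds to $V_T$ a multiple of the matrix geometric mean of $V_T$ and $V_\infty-V_T$.

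Earlier linear quadratic results use the finite horizon value function as a Lyapunov function [8], [9], or perturbation and convergence estimates for the optimality conditions [10]–[12]. The first approach cannot yield our criterion, see Remark 12. The constants of the second depend on further data of the plant. Worst cases over norm bounded plants in discrete time are studied in [13].

Section II states the problem and Section III recalls the known condition and some tools. Section IV contains the results and their proofs. An example and conclusions follow.

## II. Problem setting

By an *LQ problem* we mean a system and running costs
$$\dot x=Ax+Bu,\qquad \ell(x,u)=x^\top Qx+u^\top Ru,$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $Q\succ0$, $R\succ0$ and $(A,B)$ stabilizable. We write $G=BR^{-1}B^\top$. The minimal cost on a horizon of length $s$ is $V_s(x)=x^\top P(s)x$, where $P(0)=0$ and
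$$\dot P=A^\top P+PA+Q-PGP. \tag{1}$$
As $s\to\infty$, $P(s)$ converges to a stationary solution $P_\infty$, and $V_\infty(x)=x^\top P_\infty x$. We set
$$E(s)=P_\infty-P(s),\qquad F(s)=A-GP(s).$$
Since $\ddot P=F^\top\dot P+\dot PF$ and $\dot P(0)=Q$, we have $\dot P\succ0$. Hence $0\prec P(s)\prec P_\infty$ for $s>0$.

As in [1], we suppose that delays are compensated by a prediction consistent protocol, and we study the nominal closed loop. Let $T$ be the prediction horizon and $\Delta\in(0,T)$ the length of the transmitted control. The network selects update times $0=t_0<t_1<\dots$ with $t_k\to\infty$ and control horizons $\delta_k=t_{k+1}-t_k\in(0,\Delta]$. No lower bound is imposed on $\delta_k$.

On $[t_k,t_{k+1})$, the actuator applies the optimal control for the state $x(t_k)$ and the horizon $T$. The closed loop is therefore
$$\dot x=F(s(t))x,\qquad u=-R^{-1}B^\top P(s(t))x,\qquad s(t)=T-(t-t_k). \tag{2}$$
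The remaining horizon $s(t)$ decreases at unit speed and jumps upwards at updates. It never falls below the *residual horizon* $S=T-\Delta$.

**Definition 1.** The pair $(T,\Delta)$ is *uniformly stabilizing with index* $\alpha\in(0,1]$ if, for every such sequence of update times, every solution of (2) satisfies
$$J(t):=\int_t^\infty\ell(x(\tau),u(\tau))\,d\tau\le\frac{V_\infty(x(t))}{\alpha}\qquad\text{for all }t\ge0.$$
It is *uniformly stabilizing* if this holds for some $\alpha$.

This property implies exponential stability. Indeed, if $P_\infty\preceq\gamma Q$, then $\dot J\le-\alpha J/\gamma$. Since $J(t)\ge V_\infty(x(t))$, we get
$$V_\infty(x(t))\le\alpha^{-1}e^{-\alpha t/\gamma}V_\infty(x(0)).$$
Letting the control horizons tend to zero shows that $F(T)$ is then Hurwitz.

Conversely, the transition matrix of one MPC step is $I+\delta F(T)+O(\delta^2)$. If $F(T)$ has an eigenvalue with positive real part, the closed loop is therefore unstable for every sufficiently short fixed control horizon $\delta$.

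## III. Recap

The analysis in [1], [3] applies to nonlinear systems with positive definite running costs. It assumes that, for some $C\ge1$ and $\mu>0$, every state $x$ admits a control along which the running costs are at most $Ce^{-\mu t}\min_u\ell(x,u)$.

**Theorem 2** ([1], [3])**.** Under this assumption, put $a(t)=(e^{\mu t}-1)^{1/C}$ and
$$\alpha_{T,\delta}=1-\frac{a(\delta)}{a(T)-a(\delta)}\cdot\frac{a(T-\delta)}{a(T)-a(T-\delta)}. \tag{3}$$
If $\alpha_{T,\underline\delta}>0$, then MPC is asymptotically stable for all sequences of control horizons in $[\underline\delta,T-\underline\delta]$, with closed loop costs at most $V_\infty/\alpha_{T,\underline\delta}$.

For $C>1$ and every $T$, the index (3) tends to $-\infty$ as $\delta\to0$. We use Theorem 2 only for comparison. Our horizon estimates need only the following integrated form of its hypothesis, known as cost controllability [14]. It follows from the pointwise bound with $\gamma=C/\mu$.

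**Assumption 3.** The inequality $V_\infty(x)\le\gamma\,x^\top Qx$ holds for all $x$.

The next estimate is standard, cf. [3], [6].

**Proposition 4.** Assumption 3 implies $E(s)\preceq e^{-s/\gamma}P_\infty$.

*Proof.* Along the optimal trajectory for the horizon $s$, let $g(t)=V_\infty(x(0))-\int_0^t\ell$. Then $g(t)\le V_\infty(x(t))\le-\gamma\dot g(t)$, so $g(s)\le e^{-s/\gamma}g(0)$. ∎

We also use two facts from matrix analysis, see [16]. First, the entrywise product $X\circ Y$ of positive semidefinite matrices is positive semidefinite (Schur's theorem). Second, the geometric mean
$$X\#Y=X^{1/2}(X^{-1/2}YX^{-1/2})^{1/2}X^{1/2}$$
of positive definite matrices is monotone in both arguments and commutes with congruences. It equals $(XY)^{1/2}$ if $X$ and $Y$ commute.

## IV. Results

We measure the distance from $P(s)$ to $P_\infty$ by angles. Write the eigenvalues of $P_\infty^{-1}P(s)$ as $\cos^2\varphi_j(s)$ with $\varphi_j(s)\in(0,\pi/2)$, and let
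$$\theta(s)=\varphi_1(s)+\dots+\varphi_n(s).$$
This quantity does not depend on the coordinates. By the min-max principle, it decreases in $s$.

We will show that the critical value of $\theta$ is $\pi/4$. The idea of summing over the spectrum comes from the bound of an $H^\infty$ norm by twice the sum of the Hankel singular values [15].

For angles $\varphi_1,\dots,\varphi_n\in(0,\pi/2)$ we abbreviate
$$h_i=\tan\varphi_i,\qquad y_i=\cos^2\varphi_i=\frac1{1+h_i^2},\qquad w_i=\sin\varphi_i\cos\varphi_i=h_iy_i,$$
$$M_{ij}=\frac1{h_i+h_j},\qquad K_{ij}=\cot(\varphi_i+\varphi_j)=(1-h_ih_j)M_{ij}.$$
The matrix $M$ is the Gram matrix of the functions $e^{-h_it}$ in $L^2(0,\infty)$. Thus $M\succeq0$, and $M\succ0$ if the angles are distinct. The vector of ones is denoted by $\mathbf 1$.

The first proposition rests on a trigonometric case of the determinant formula of Frobenius [17].

**Proposition 5.** Let $\theta=\sum_j\varphi_j$.

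(i) If $\theta\le\bar\theta\le\pi/4$, then $K\succeq\cot(2\bar\theta)\,\mathbf 1\mathbf 1^\top\succeq0$.

(ii) If the angles are distinct and $\theta>\pi/4$, then $K$ has a negative eigenvalue.

*Proof.* Let $d=\det[1/\sin(\varphi_i+\varphi_j)]=\det M/\prod_jy_j$. The function $z\mapsto\det(K-z\mathbf 1\mathbf 1^\top)$ is affine. Since $\cot\psi\pm\mathrm i=e^{\pm\mathrm i\psi}/\sin\psi$, its values at $z=\mp\mathrm i$ are $d\,e^{\pm2\mathrm i\theta}$. Hence
$$\det(K-z\mathbf 1\mathbf 1^\top)=d\,(\cos2\theta-z\sin2\theta). \tag{4}$$
The same formula applies to each principal submatrix, with the corresponding partial sum of angles. In case (i), all principal minors for $z=\cot2\bar\theta$ are therefore nonnegative.

In case (ii), an angle larger than $\pi/4$ gives a negative diagonal entry. If there is no such angle, some partial sum lies in $(\pi/4,\pi/2]$. Then (4) with $z=0$ gives a negative principal minor. ∎

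The matrix $K$ governs the change of the geometric mean $P\#E$, both when the horizon is extended and along optimal trajectories. We compute this in coordinates with $P_\infty=I$, in which the stationary form of (1) reads $A+A^\top=G-Q$.

**Proposition 6.** Let $P(\cdot)$ be differentiable with $0\prec P\prec I$, and let $W=(P-P^2)^{1/2}$. Fix $s$ and an orthonormal basis in which $P(s)=\operatorname{diag}(y_i)$. Then, at $s$,
$$\dot W=-K\circ\dot P. \tag{5}$$
If (1) holds at $s$ and $A+A^\top=G-Q$, then $F=A-GP$ satisfies
$$\dot W-F^\top W-WF=[h_ih_jM_{ij}]\circ Q+K\circ(WGW). \tag{6}$$

*Proof.* Substituting $y_i=1/(1+h_i^2)$ and $w_i=h_iy_i$ verifies the identities
$$y_i+y_j-1=K_{ij}(w_i+w_j),\qquad w_i+K_{ij}y_i=M_{ij},$$
$$y_iy_j(K_{ij}+h_i+h_j)-M_{ij}=w_iw_jK_{ij}.$$
Differentiating $W^2=P-P^2$ gives $(w_i+w_j)\dot W_{ij}=(1-y_i-y_j)\dot P_{ij}$. By the first identity, this is (5).

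By (1) and (5), the $(i,j)$ entry of the left hand side of (6) equals
$$-K_{ij}\big(y_iA_{ij}+y_jA_{ji}+Q_{ij}-y_iy_jG_{ij}\big)-w_iA_{ij}-w_jA_{ji}+y_iy_j(h_i+h_j)G_{ij}.$$
By the second identity, the terms containing $A$ add up to
$$-M_{ij}(A_{ij}+A_{ji})=M_{ij}(Q_{ij}-G_{ij}).$$
The coefficient of $Q_{ij}$ is thus $M_{ij}-K_{ij}=h_ih_jM_{ij}$. By the third identity, the coefficient of $G_{ij}$ is $w_iw_jK_{ij}$. ∎

The two propositions yield our main stability theorem.

**Theorem 7.** Consider an LQ problem with $\bar\theta:=\theta(T-\Delta)\le\pi/4$. Then $(T,\Delta)$ is uniformly stabilizing. If $\bar\theta<\pi/4$, it has index
$$\alpha=1-\tan^2\bar\theta.$$
In this case, with
$$X(s)=P(s)+\tan(2\bar\theta)\;\big(P(s)\#E(s)\big),$$
the function $V(x)=x^\top X(T)x$ is a common Lyapunov function. For every $\delta_k\in(0,\Delta]$ it satisfies
$$V(x(t_{k+1}))\le V(x(t_k))-\int_{t_k}^{t_{k+1}}\ell(x,u)\,dt. \tag{7}$$

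*Proof.* Choose coordinates with $P_\infty=I$, so that $P\#E=W$. For $s\in[S,T]$ we have $\theta(s)\le\bar\theta$, so Proposition 5(i) applies.

Let first $\bar\theta<\pi/4$ and $c=\tan2\bar\theta$. By (5), $\dot P\succ0$ and Schur's theorem,
$$\dot X=-c\,(K-c^{-1}\mathbf 1\mathbf 1^\top)\circ\dot P\preceq0. \tag{8}$$
Equation (1) can be written as $\dot P-F^\top P-PF=Q+PGP$. Both terms on the right of (6) are positive semidefinite. Hence
$$\dot X-F^\top X-XF\succeq Q+PGP. \tag{9}$$

Now consider $x(t)^\top X(s(t))x(t)$ along (2). Between updates $\dot s=-1$, so by (9) its derivative is at most $-x^\top(Q+PGP)x=-\ell(x,u)$. At an update $s$ jumps upwards, so by (8) it does not increase. This proves (7) and
$$J(t)\le x(t)^\top X(s(t))x(t).$$
The eigenvalues of $X$ satisfy
$$\cos^2\varphi_j+c\sin\varphi_j\cos\varphi_j\le\frac{1+\sqrt{1+c^2}}2=\frac1{1-\tan^2\bar\theta},$$
which gives the index.

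If $\bar\theta=\pi/4$, we still have $K\succeq0$ and thus $\dot W\preceq0$. The right hand side of (6) dominates $\lambda_{\min}(Q)\operatorname{diag}(h_i/2)\succ0$. By compactness of $[S,T]$, a large multiple $X$ of $W$ satisfies $\dot X\preceq0$ and (9). The same argument then applies. ∎

**Remark 8** (Discrete time systems)**.** The criterion also holds for $x^+=Ax+Bu$ with invertible $A$. Here $P_1=Q$ and $P_{k+1}=Q+A^\top(P_k^{-1}+G)^{-1}A$, and we write $W_k=P_k\#(P_\infty-P_k)$.

To see this, let $0\prec P\prec\bar P$ be two solutions of (1) with $Q,G\succeq0$ and angle sum at most $\pi/4$. Proposition 6 is pointwise in $s$, so it applies after the congruence with $\bar P(s)^{-1/2}$. It gives $\dot W\succeq F^\top W+WF$ for $W=P\#(\bar P-P)$.

Use this for $s\in[0,1]$ with $(P_k^{-1}+sG)^{-1}$ and $(P_\infty^{-1}+sG)^{-1}$. These solve $\dot P=-PGP$, and their angles do not increase in $s$. For the optimal transition matrix $F_k=(I+GP_k)^{-1}A$ we obtain
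$$F_k^\top W_kF_k\preceq(P_{k+1}-Q)\#(P_\infty-P_{k+1})\preceq W_{k+1}.$$
This replaces (6). Inequality (8) is applied on the segment from $P_k$ to $P_{k+1}$.

Next we show that $\pi/4$ cannot be increased. The following construction produces LQ problems whose Riccati equation can be solved explicitly.

**Proposition 9.** Let $A_0\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$ and an invertible symmetric matrix $H$ satisfy
$$A_0+A_0^\top=-bb^\top,\qquad HA_0=A_0^\top H. \tag{10}$$
For $\beta,T>0$ put $H(s)=He^{(s-T)(A_0-\beta I)}$. Then there is an LQ problem with
$$E(s)=(I+H(s)^{-2})^{-1},\qquad P_\infty=E(0),$$
$$F(T)=A_0-\beta(I-2E(T))+bb^\top E(T). \tag{11}$$
It satisfies Assumption 3 with $\gamma=(1+\|H(0)\|^2)/(2\beta)$.

*Proof.* Let $A_c=A_0-\beta I$ and $G=-A_c-A_c^\top=2\beta I+bb^\top$. Take $B=G^{1/2}$ and $R=I$. By (10), $H(s)$ is symmetric and $H(s)A_c=A_c^\top H(s)$. The matrix
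$$Z(s)=I+H(s)^{-2}=I+e^{(T-s)A_c}H^{-2}e^{(T-s)A_c^\top}$$
therefore satisfies
$$\dot Z=-A_cZ-ZA_c^\top-G=H(s)^{-1}GH(s)^{-1}.$$
Its inverse $E$ solves $\dot E=A_c^\top E+EA_c+EGE$. It tends to zero because $A_c$ is Hurwitz.

Put $A=A_c+GE(0)$ and $Q=-\dot E(0)=E(0)\dot Z(0)E(0)$. Then $P=E(0)-E$ solves (1) with $P(0)=0$, and $F=A_c+GE$, which is (11). Finally,
$$\dot Z(0)\succeq2\beta H(0)^{-2}\succeq Z(0)/\gamma$$
gives $Q\succeq P_\infty/\gamma\succ0$. ∎

The extremal choice of $A_0$ has the Cauchy structure familiar from balanced canonical forms [18].

**Theorem 10.** Let $\varphi_1,\dots,\varphi_n\in(0,\pi/2)$ have sum larger than $\pi/4$, and let $T>0$. There are LQ problems, with angles $\varphi_j(T)$ arbitrarily close to $\varphi_j$, for which MPC is unstable for every sufficiently short fixed control horizon.

*Proof.* We may assume that the angles are distinct. Conditions (10) hold for
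$$H=\operatorname{diag}(h_j),\qquad b=\mathbf 1,\qquad(A_0)_{ij}=-\frac{h_j}{h_i+h_j}.$$
Then $E(T)=\operatorname{diag}(1-y_j)$, and the matrix (11) does not depend on $T$. As $\beta\to0$, its entries tend to
$$-\frac{h_j}{h_i+h_j}+\frac{h_j^2}{1+h_j^2}=-K_{ij}w_j.$$
With $W=\operatorname{diag}(w_j)$, the limit $-KW$ is similar to $-W^{1/2}KW^{1/2}$. It has a positive eigenvalue by Proposition 5(ii). Fix $\beta>0$ so small that $F(T)$ has an eigenvalue with positive real part.

As $T\to\infty$, we have $H(0)^{-1}=e^{TA_c}H^{-1}\to0$. Thus $P_\infty\to I$ and $\varphi_j(T)\to\varphi_j$. Multiplying $(A,G,Q)$ by a positive constant rescales time, so $T$ can afterwards be given any prescribed value. ∎

**Corollary 11.** Let $\lambda\in(0,1)$. The implication
$$V_{T-\Delta}\ge\lambda V_\infty\quad\Longrightarrow\quad(T,\Delta)\text{ is uniformly stabilizing}$$
holds for all LQ problems with $n$ states and all $0<\Delta<T$ if and only if
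$$\lambda\ge\cos^2\frac{\pi}{4n}.$$
For smaller $\lambda$, stability can fail already for fixed control horizons.

*Proof.* If $\lambda\ge\cos^2(\frac\pi{4n})$, each angle at $T-\Delta$ is at most $\frac\pi{4n}$, and Theorem 7 applies. Otherwise use Theorem 10 with angles in $(\frac\pi{4n},\arccos\sqrt\lambda)$, and choose $\Delta$ small. ∎

The exact worst case threshold is thus the same for fixed short and for time varying control horizons.

**Remark 12.** For $n\ge2$, neither $V_T$ nor $V_\infty$ could replace $V$ in Theorem 7, however small $\theta$ is. Use the above construction with distinct small angles. In the limit we have $F=-KW$, $P=\operatorname{diag}(y_j)$ and $P_\infty=I$, so that
$$F^\top P+PF=ww^\top-yy^\top,\qquad F^\top+F=(\mathbf 1-y)(\mathbf 1-y)^\top-yy^\top.$$
Both matrices are indefinite. Hence, in the approximating problems, each value function increases over some short MPC step.

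We now turn to the required horizon under Assumption 3. Proposition 4 and Corollary 11 give a residual horizon of order $\gamma\ln n$. This uses the decay of $E$ at a single horizon only. Using it at a shorter horizon as well reduces the order to $\gamma\ln\ln n$.

We need an estimate for triangular truncations of finite rank operators. Such estimates are classical [19], [20], and we give the dyadic proof in the manner of Rademacher and Menshov.

**Proposition 13.** Let $Y\in L^2((0,\tau);\mathbb R^{n\times m})$ and finitely many matrices $L_k$ satisfy $\int_0^\tau YY^\top\preceq I$ and $\sum_kL_k^\top L_k\preceq I$. For all times $t_k\in(0,\tau]$ and all $v\in L^2$,
$$\Big(\sum_k\Big|L_k\int_0^{t_k}Yv\,dt\Big|^2\Big)^{1/2}\le(2+\log_2n)\,\|v\|_{L^2}.$$

*Proof.* Let $d=\lceil\log_2n\rceil$. The Frobenius norm satisfies $\int_0^\tau\|Y\|_F^2\le n$. We can therefore split $(0,\tau]$ into $2^d$ consecutive cells, on each of which this integral is at most one. Group the cells into dyadic blocks.

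The interval $(0,t_k]$ consists of a part of the cell containing $t_k$ and at most one block from each of $d$ levels. This block is the left sibling of the block containing $t_k$.

At a fixed level, all $t_k$ in the same block use the same sibling $\mathcal I$. The squared contribution of the level is therefore at most
$$\sum_{\mathcal I}\Big|\int_{\mathcal I}Yv\Big|^2\le\|v\|^2.$$
By the Cauchy–Schwarz inequality, the squared contribution of the partial cells is at most
$$\sum_{\text{cells }\mathcal I}\ \sum_{t_k\in\mathcal I}\int_{\mathcal I}\|L_kY\|_F^2\int_{\mathcal I}|v|^2\le\|v\|^2.$$
The triangle inequality gives the factor $d+1$. ∎

**Proposition 14.** Let Assumption 3 hold and put $L=6+\log_2n$. If $T-\Delta\ge\gamma+\gamma\ln(1+L^2)$, then $(T,\Delta)$ is uniformly stabilizing with index $2/3$.

*Proof.* Normalize $P_\infty=I$ and $R=I$, and let $A_c=A-G$. From $A_c+A_c^\top=-Q-G$ we get
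$$\|e^{tA_c}\|\le e^{-t/(2\gamma)},\qquad\int_0^\infty e^{tA_c}Ge^{tA_c^\top}dt\preceq I. \tag{12}$$
Equation (1) becomes $\dot E=A_c^\top E+EA_c+EGE$. Hence $Z=E^{-1}$ solves $\dot Z=-A_cZ-ZA_c^\top-G$. Variation of constants, (12) and Proposition 4 yield
$$e^{\gamma A_c}Z(S)e^{\gamma A_c^\top}\succeq Z(S-\gamma)-I\succeq(e^{S/\gamma-1}-1)I\succeq L^2I.$$
Writing $\mathcal E(t)=E(s(t))\preceq E(S)$, we conclude that
$$\xi^\top\mathcal E(t)\xi\le L^{-2}|e^{\gamma A_c}\xi|^2\qquad\text{for all }\xi\text{ and }t. \tag{13}$$

The closed loop is $\dot x=A_cx+Bv$ with $v=B^\top\mathcal Ex$. Between updates,
$$\tfrac d{dt}\,x^\top\mathcal Ex=|v|^2,\qquad\tfrac d{dt}|x|^2=|v|^2-\ell(x,u). \tag{14}$$
At $t_k$, the matrix $\mathcal E$ drops by some $D_k\succeq0$. We estimate $J(0)$ without using that $0$ is an update time, so the estimate holds for every $J(t)$.

Consider the window $\mathcal I_j=(j\gamma,(j+1)\gamma]$. For $t_k\in\mathcal I_j$ put $L_k=L\,D_k^{1/2}e^{(t_k-(j+1)\gamma)A_c}$. Along a free motion $\xi(t)=e^{(t-(j+1)\gamma)A_c}z$, the function $\xi^\top\mathcal E\xi$ does not increase between updates, and it drops by $L^{-2}|L_kz|^2$ at $t_k$. By (13), its value at $j\gamma$ is at most $L^{-2}|z|^2$. Thus
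$$\sum_{t_k\in\mathcal I_j}L_k^\top L_k\preceq I.$$
With $z_j=e^{\gamma A_c}x(j\gamma)$ and $Y(t)=e^{((j+1)\gamma-t)A_c}B$ we have
$$L\,D_k^{1/2}x(t_k)=L_k\Big(z_j+\int_{j\gamma}^{t_k}Yv\,dt\Big).$$
Proposition 13 therefore gives
$$L\Big(\sum_{t_k\in\mathcal I_j}x(t_k)^\top D_kx(t_k)\Big)^{1/2}\le|z_j|+(L-4)\|v\|_{L^2(\mathcal I_j)}. \tag{15}$$

Fix $N$, and let $\nu=\|v\|_{L^2(0,N\gamma)}$ and $\zeta=(\sum_{j=0}^N|z_j|^2)^{1/2}$. Integrating the first equation in (14) and using (13) at the final time gives
$$\nu^2\le L^{-2}|z_N|^2+\sum_{0<t_k\le N\gamma}x(t_k)^\top D_kx(t_k).$$
By (15) and Minkowski's inequality, $L\nu\le\zeta+(L-4)\nu$, that is, $4\nu\le\zeta$.

On the other hand, (12) yields $|z_0|\le e^{-1/2}|x(0)|$ and
$$|z_{j+1}|\le e^{-1/2}\big(|z_j|+\|v\|_{L^2(\mathcal I_j)}\big).$$
Hence $\zeta\le e^{-1/2}(|x(0)|+\zeta+\nu)$, so $\zeta\le1.6\,(|x(0)|+\nu)$. Together, the two bounds give $\nu\le\frac23|x(0)|$. Letting $N\to\infty$, the second equation in (14) gives $J(0)\le\frac{13}9|x(0)|^2\le\frac32V_\infty(x(0))$. ∎

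For the matching lower bound we apply Proposition 9 to a Hankel operator. Its symbol is built from Fejér's bounded trigonometric polynomials with logarithmically large partial sums [21]. The determinant quotient in Step 2 is of the kind known from the sine-Gordon equation [22].

**Proposition 15.** For integers $\Lambda\to\infty$ there are LQ problems with at most $2\Lambda^6+1$ states that satisfy Assumption 3 with $1/\gamma=(2+o(1))\ln\ln\Lambda$ and for which $F(1)$ has a positive eigenvalue.

*Proof. Step 1: the data.* Let $a=2\Lambda^6$ and $\chi(z)=\big(\frac{a-z}{a+z}\big)^{\Lambda^5}$. Define the real exponential polynomial $\kappa$ on $[0,\infty)$ by its Laplace transform
$$\hat\kappa(z)=\frac{\Lambda}{\Lambda+z}\sum_{0<|j|\le\Lambda}\frac{\chi(z)^{\Lambda+j}}{j}.$$
We have $|\chi(\mathrm i\omega)|=1$, and the sums $\sum_{j=1}^\Lambda\sin(j\psi)/j$ are bounded uniformly in $\Lambda$ and $\psi$ [21]. Hence $\sup_\omega|\hat\kappa(\mathrm i\omega)|=O(1)$. We claim that
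$$\int_1^\infty\kappa\,dt=\ln\Lambda+O(1),\qquad\int_1^\infty(t-1)\kappa^2\,dt=O(\ln\Lambda). \tag{16}$$

Replacing $\chi(z)$ by $e^{-z/\Lambda}$ gives the function
$$\kappa_0(t)=\Lambda\sum_{0<|j|\le\Lambda,\ j\le\Lambda(t-1)}\frac{e^{j-\Lambda(t-1)}}{j}.$$
Its integral over $[1,\infty)$ is $\sum_{j=1}^\Lambda(1-e^{-j})/j$. On $[1,2]$ we have $\kappa_0(t)=O\big(\Lambda/(1+\Lambda(t-1))\big)$, and for $t\ge2$ we have $\kappa_0(t)=\kappa_0(2)e^{-\Lambda(t-2)}$. So (16) holds for $\kappa_0$.

Let $g=\kappa-\kappa_0$. Since $\chi(\mathrm i\omega)=\exp(-2\mathrm i\Lambda^5\arctan(\omega/a))$ and $\Lambda+j\le2\Lambda$,
$$|\hat g(\mathrm i\omega)|\le O(\ln\Lambda)\,\frac\Lambda{|\omega|}\min\Big\{1,\frac{|\omega|^3}{a^2}\Big\},\qquad\Big|\frac d{d\omega}\hat g(\mathrm i\omega)\Big|\le O(\ln\Lambda)\,\frac\Lambda{|\Lambda+\mathrm i\omega|}.$$
Plancherel's theorem gives $\|g\|_2=O(\Lambda^{-1}\ln\Lambda)$ and $\|tg\|_2=O(\Lambda^{1/2}\ln\Lambda)$. The product of these norms tends to zero. Moreover,
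$$\int_0^\infty tg^2\,dt\le\|g\|_2\|tg\|_2,\qquad\|g\|_1^2\le4\|g\|_2\|tg\|_2,$$
where the second bound follows by splitting the integral at $\|tg\|_2/\|g\|_2$. This proves (16).

Let $\mathcal X\subset L^2(0,\infty)$ be the span of the shifts $\kappa(t+\cdot)$, $t\ge0$. Its dimension $n$ is the degree of $\hat\kappa$, so $n\le a+1$. Identify $\mathcal X$ with $\mathbb R^n$ by an orthonormal basis. Let $A_0^\top$ be differentiation on $\mathcal X$, and let $b$ represent evaluation at $0$. Integration by parts gives $A_0+A_0^\top=-bb^\top$.

The eigenvalues of $A_0$ are the poles of $\hat\kappa$, namely $-a$ at most $a$ times and $-\Lambda$ at most once. For $r=-A_0^{-1}b$ we have $rr^\top=-A_0^{-1}-A_0^{-\top}$. Taking traces gives $|r|^2\le2+2/\Lambda$.

Consider the Hankel operators
$$(\Gamma_tf)(\tau)=\int_0^\infty\kappa(t+\tau+\tau')f(\tau')\,d\tau'.$$
They are self-adjoint, and $\Gamma_0$ has kernel $\mathcal X^\perp$, so it is invertible on $\mathcal X$. On $\mathcal X$ we have $\Gamma_t=e^{tA_0^\top}\Gamma_0=\Gamma_0e^{tA_0}$. Also $\|\Gamma_1\|\le\|\Gamma_0\|\le\sup_\omega|\hat\kappa(\mathrm i\omega)|$, and
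$$\operatorname{tr}\Gamma_1=\tfrac12\int_1^\infty\kappa\,dt,\qquad\operatorname{tr}\Gamma_1^2=\int_1^\infty(t-1)\kappa^2\,dt.$$

The matrix $H=(\pi/\ln\Lambda)\Gamma_1$ thus satisfies (10) and $\|H\|=O(1/\ln\Lambda)$. By (16),
$$\Theta:=2\operatorname{tr}\arctan H=2\operatorname{tr}H+O(\|H\|\operatorname{tr}H^2)\longrightarrow\pi.$$
Apply Proposition 9 with $T=1$ and $\beta=\ln\ln\Lambda-\ln\ln\ln\Lambda$. Then $H(0)=(\pi/\ln\Lambda)e^\beta\Gamma_0$ tends to zero in norm, so $\gamma$ is as claimed.

*Step 2: an identity.* Write $E=E(1)=H^2(I+H^2)^{-1}$. From (10),
$$A_0(I+\mathrm iH)=(I-\mathrm iH)A_0-\mathrm i\,bb^\top H. \tag{17}$$
Let $\xi=A_0^{-1}(I-\mathrm iH)^{-1}b$. Taking determinants in (17) gives
$$e^{\mathrm i\Theta}=\frac{\det(I+\mathrm iH)}{\det(I-\mathrm iH)}=1-\mathrm i\,b^\top H\xi.$$
Applying (17) to $\xi$ now yields $A_0(I+\mathrm iH)\xi=e^{\mathrm i\Theta}b$, whence $|\xi|\le|r|$. Since $HA_0^{-1}=A_0^{-\top}H$, the imaginary part of $H\xi$ is $A_0^{-\top}Eb$. Therefore
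$$1-b^\top Er=\cos\Theta,\qquad|A_0^{-\top}Eb|\le\|H\|\,|r|. \tag{18}$$

*Step 3: instability.* By (11), $F(1)=A_1+bb^\top E$ with $A_1=A_0-\beta(I-2E)$. For large $\Lambda$ we have $E\preceq I/4$. Thus $A_1+A_1^\top\preceq-bb^\top-\beta I$, and $A_1$ is Hurwitz.

The vector $r_1=-A_1^{-1}b$ satisfies $\beta|r_1|^2\le2b^\top r_1-(b^\top r_1)^2\le1$. Moreover $A_0(r_1-r)=\beta(I-2E)r_1$. By (18),
$$|b^\top E(r_1-r)|\le\|H\|\,|r|\sqrt\beta\longrightarrow0.$$
Consequently,
$$\frac{\det(-F(1))}{\det(-A_1)}=1-b^\top Er_1=\cos\Theta+o(1)\longrightarrow-1.$$
Since $\det(-A_1)>0$, the characteristic polynomial $\det(zI-F(1))$ is negative at $z=0$ for large $\Lambda$. It therefore has a positive root. ∎

Let $S^\star(n,\gamma)$ be the infimum of all $S>0$ with the following property: for every LQ problem with at most $n$ states that satisfies Assumption 3, every pair with $T-\Delta\ge S$ is uniformly stabilizing.

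**Theorem 16.** For all $n$ and $\gamma$,
$$S^\star(n,\gamma)\le\gamma\min\Big\{-2\ln\sin\frac\pi{4n},\ \ 1+\ln\big(1+(6+\log_2n)^2\big)\Big\}. \tag{19}$$
Moreover,
$$S^\star(n,\gamma)=(2+o(1))\,\gamma\ln\ln n\qquad\text{as }n\to\infty.$$

*Proof.* The first bound in (19) follows from Proposition 4 and Corollary 11. The second follows from Proposition 14.

By rescaling time, $S^\star(n,\gamma)/\gamma$ does not depend on $\gamma$. Take the largest $\Lambda$ with $2\Lambda^6+1\le n$, so that $\ln\ln\Lambda=\ln\ln n+O(1)$. The problem from Proposition 15 is unstable for $T=1$ and all sufficiently short fixed control horizons. For its value of $\gamma$ we therefore have $S^\star(n,\gamma)\ge1$, which is the matching lower bound. ∎

Finally, we return to nonlinear systems. Consider
$$\dot x=f_0(x)+f_1(x)u,\qquad f_0,f_1\in C^2,\quad f_0(0)=0,$$
with the same running costs $\ell$. The state and control constraint sets are assumed to contain the origin in their interiors. As in [1], we assume that the finite horizon problems have minimizers. We denote the value functions by $V_s^{\rm nl}$ and the linearization by $A=Df_0(0)$, $B=f_1(0)$.

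**Theorem 17.** (i) Let $(T,\Delta)$ be uniformly stabilizing with index $\alpha$ for the linearization, and let $\alpha'\in(0,\alpha)$. Then there is a neighborhood of the origin from which the nonlinear MPC closed loop converges exponentially, with costs at most $V_\infty^{\rm nl}(x(0))/\alpha'$. The neighborhood and the decay estimate do not depend on the control horizons $\delta_k\in(0,\Delta]$.

(ii) If $V_\infty^{\rm nl}(x)\le\gamma x^\top Qx$ near the origin, then the linearization is stabilizable and satisfies Assumption 3 with the same $\gamma$. Hence (i) applies whenever $T-\Delta$ is at least the right hand side of (19).

*Proof.* Fix a horizon $s$ and consider an optimal solution with small initial value $\hat x$. Comparison with $u=0$ gives $\|u\|_{L^2}=O(|\hat x|)$. Hence $x=O(|\hat x|)$ uniformly, and the state constraint is inactive.

The maximum principle provides an adjoint $p$ with $p(s)=0$ and
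$$\dot p=-Qx-D_x(f_0+f_1u)^\top p,$$
such that $u$ minimizes $u^\top Ru+2p^\top f_1(x)u$ over the control constraint set. Gronwall's inequality gives $p=O(|\hat x|)$, so $u=-R^{-1}f_1(x)^\top p$.

By (1), the function $z=p-P(s-t)x$ satisfies $\dot z=-F(s-t)^\top z+O(|\hat x|^2)$ and $z(s)=0$. Thus $z=O(|\hat x|^2)$ and $\dot x=F(s-t)x+O(|\hat x|^2)$. In particular, $|x(t)|$ is comparable to $|\hat x|$ on $[0,s]$. We obtain
$$\dot x=F(s-t)x+O(|x|^2),\qquad u=-R^{-1}B^\top P(s-t)x+O(|x|^2), \tag{20}$$
$$V_s^{\rm nl}(\hat x)=\hat x^\top P(s)\hat x+O(|\hat x|^3). \tag{21}$$

For (ii), Equation (21) gives $P(s)\preceq\gamma Q$ for every $s$. So $P(s)$ converges to a stationary solution $P_\infty\preceq\gamma Q$, which is stabilizing because $Q\succ0$.

For (i), fix the update times and write the cost of the linear closed loop as $J(t)=x(t)^\top\Pi(t)x(t)$. Then $P_\infty\preceq\Pi(t)\preceq P_\infty/\alpha$. The function $\Pi$ is continuous and satisfies
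$$\dot\Pi+F^\top\Pi+\Pi F=-Q-PGP$$
between updates. By (20), the nonlinear closed loop satisfies
$$\tfrac d{dt}\,x^\top\Pi x=-\ell(x,u)+O(|x|^3)\le-(1-c|x|)\,\ell(x,u)$$
near the origin, with $c$ independent of the update times. This yields uniform local exponential stability and costs at most $(1+O(|x(0)|))\,x(0)^\top P_\infty x(0)/\alpha$. The stated bound follows from $V_\infty^{\rm nl}\ge V_s^{\rm nl}$ and (21) with $s$ sufficiently large. ∎

## V. Example

We first illustrate the threshold for two states. Since $\arctan\frac12+\arctan\frac13=\frac\pi4$, the choice $(h_1,h_2)=(\frac12,\frac13)$ is critical, while $(\frac12,\frac25)$ lies beyond the threshold. The corresponding matrices are
$$K=\begin{pmatrix}3/4&1\\1&4/3\end{pmatrix}\qquad\text{and}\qquad K=\begin{pmatrix}3/4&8/9\\8/9&21/20\end{pmatrix},$$
with determinants $0$ and $-17/6480$.

In the second case $(y_1,y_2)=(\frac45,\frac{25}{29})$. Theorem 10 thus gives planar problems with $V_T\ge0.79\,V_\infty$ that are unstable under fast updates. By Corollary 11, $V_{T-\Delta}\ge0.854\,V_\infty$ excludes instability for every planar problem. The table lists our bounds for several dimensions, rounded up.

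| $n$ | 1 | 2 | 3 | 10 | 100 | $10^6$ |
|---|---|---|---|---|---|---|
| $\cos^2(\frac\pi{4n})$ | 0.5 | 0.8536 | 0.9331 | 0.9939 | 0.99994 | $1-6\cdot10^{-13}$ |
| bound (19) on $S^\star/\gamma$ | 0.70 | 1.93 | 2.71 | 5.10 | 6.09 | 7.52 |

For a comparison with Theorem 2, take a planar LQ problem with $C=2$ and $\mu=1$, and let $\Delta=0.1$. The index (3) is positive exactly if $(e^\delta-1)(e^{T-\delta}-1)>4$. For minimal control horizons $10^{-2}$, $10^{-4}$ and $10^{-6}$, this requires $T$ to exceed about $6.0$, $10.6$ and $15.2$, respectively.

With $\gamma=2$, Theorem 16 shows that $T=3.95$ suffices for all control horizons in $(0,0.1]$. For $T=6$, Proposition 4 gives $\bar\theta\le2\arcsin e^{-5.9/4}$, and Theorem 7 guarantees the index $0.75$.

## VI. Conclusions

For unconstrained linear quadratic MPC without terminal ingredients, frequent and irregular updates do not force the prediction horizon to diverge. The angle condition $\theta(T-\Delta)\le\pi/4$ ensures stability for all sequences of control horizons up to $\Delta$, and its constant is sharp in every dimension. Under cost controllability, the worst case residual horizon is asymptotically $2\gamma\ln\ln n$.

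The extension to nonlinear and constrained systems is local. The lower bound on the horizon is proved under cost controllability, not under the stronger pointwise condition of [1], [3]. We do not claim that the performance index $1-\tan^2\bar\theta$ is optimal.
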